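\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[boxed,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nnz}{\mathbf{nnz}}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{fact}{Fact}

\begin{document}
\title{Optimal-Time Cost Queries for Projective Clustering \textit{via} Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The projective clustering cost of $k$ affine subspaces of dimension $j$ is the sum of squared distances from the rows of a matrix $A\in\R^{n\times d}$ to their union. Low-rank approximation reduces the dimension of this problem but leaves all $n$ rows, and for arbitrary real inputs no coreset of sublinear size exists. We show that the cost can nevertheless be evaluated in logarithmic time. For fixed $k$, $j$ and $\delta>0$, after $O(\nnz(A)+d+n^{1+\delta})$ preprocessing, the cost of any $k$ subspaces is estimated within a factor $1\pm\epsilon$, with constant probability, in time $O(\log n+d/\epsilon^2)$. No assumption is made on the coordinates. The dependence on $n$ is optimal for the query time, and optimal up to the factor $n^\delta$ for the space. The result holds for every fixed integer power of the distance. In fixed dimension we also approximate the maximum distance deterministically in $O(\log n)$ time.
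\end{abstract}

\section{Introduction}

\paragraph{Coresets and cost queries:}
A coreset is a small weighted point set on which every candidate solution has nearly the same cost as on the input. It provides two things: it takes little space, and it allows the cost of a candidate to be evaluated quickly. The second matters whenever an algorithm compares many candidates on the same data, as in enumeration or local search. A coreset is usually built by first reducing the dimension and then the number of points.

\paragraph{Projective clustering:}
In $(k,j)$-projective clustering a candidate is a union of $k$ affine subspaces of dimension at most $j$. Feldman \textit{et al.}~\cite{FSS} showed that $O(k(j+1)/\epsilon^2)$ singular vectors preserve all costs, up to a known additive term. Pratap and Sen~\cite{PS}, building on Cohen \textit{et al.}~\cite{CEMMP}, made this step faster by replacing the SVD with a randomized low-rank approximation.

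The second step is impossible in general. Har-Peled~\cite{HP} showed that small coresets do not exist even for two planes in $\R^3$. For this reason, the constructions of~\cite{FSS,PS} reduce the number of points only when the input lies on a bounded integer grid. On other inputs they keep $n$ rows, and each evaluation reads all of them. Har-Peled's example, however, is an obstacle to saving space. We ask whether it is also an obstacle to fast evaluation.

\subsection{Our contribution}
We show that it is not, and we determine the optimal query time. Write $\dist^z(A,\C)$ for the sum of the $z$-th powers of the distances from the rows of $A$ to $\C$.

\begin{theorem}\label{thm:main}
Fix integers $k\ge1$, $j\ge0$, $z\ge1$ and a real $\delta>0$. Given $A\in\R^{n\times d}$ and $\eta\in(0,1/2)$, a randomized algorithm builds, in time
\[
O\big((\nnz(A)+n+d)\log(1/\eta)+n^{1+\delta}\big),
\]
a data structure that uses $O(n^{1+\delta}+d)$ space besides $A$. A query consists of $\epsilon\in(0,1)$ and a union $\C$ of $k$ affine subspaces of dimension at most $j$.
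\begin{enumerate}
\item[(a)] For each query, in worst-case time
\[
O\big(\log n+d\,\epsilon^{-2}\log(1/\eta)\big),
\]
the structure returns $O(\epsilon^{-2}\log(1/\eta))$ weighted rows of $A$. With probability at least $1-\eta$ over the preprocessing, their weighted cost $Y$ satisfies
\[
|Y-\dist^z(A,\C)|\le\epsilon\,\dist^z(A,\C).
\]
\item[(b)] With probability at least $1-\eta$ over the preprocessing, the following holds for all queries simultaneously. After $O(d+\log^2n)$ time, the structure either reports correctly that the cost is zero, or can draw independent rows $a$ with probability exactly $\dist^z(a,\C)/\dist^z(A,\C)$, in $O(d)$ expected time each. In a further $O(d\,\epsilon^{-2}\log(1/\eta))$ time it returns a $(1\pm\epsilon)$-estimate of the cost, with probability at least $1-\eta$ over fresh random choices.
\end{enumerate}
\end{theorem}

Part (b) allows each query to depend on earlier answers. In fixed dimension no randomness is needed, and we can also treat the maximum distance, which is the objective of~\cite{HP}.

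\begin{theorem}\label{thm:fixed}
Fix $k,d,z,\epsilon$ and $\delta$. After deterministic preprocessing in time $O(n^{1+\delta})$, the following can be computed deterministically for every union $\C$ of $k$ affine subspaces of $\R^d$:
\begin{enumerate}
\item[(a)] in time $O(\log n)$, a row whose distance to $\C$ is at least $1-\epsilon$ times the maximum;
\item[(b)] in time $O(\log^2n)$, a $(1\pm\epsilon)$-estimate of $\dist^z(A,\C)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $k=j=z=2$ and $d=3$. Suppose that a data structure estimates the cost of each query within a factor $1\pm\frac12$ with probability at least $2/3$. Then it must store $\Omega(n)$ bits about $A$. In the algebraic computation tree model its query time is $\Omega(\log n)$, however much space it uses.
\end{theorem}

\begin{remark}
Reading a query takes $\Omega(d)$ time. Thus, for fixed $\epsilon$ and $\eta$, the query time $O(d+\log n)$ of Theorem~\ref{thm:main}(a) is optimal.
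\end{remark}

\begin{remark}
The hidden constants are at least exponential in $k$ and $j$, and polynomial dependence on these parameters is unlikely. Let the rows and a vector $y\neq0$ lie in $\{0,1\}^d$, and let $\C$ be the union of the hyperplanes $x_i=1$ with $y_i=1$. The cost is positive exactly when some row is orthogonal to $y$. Hence preprocessing time $n^{2-\delta}$ and query time $n^{1-\delta}$, both multiplied by $\mathrm{poly}(k,j,d)$, would refute the Orthogonal Vectors hypothesis.
\end{remark}

\subsection{Related work}
For integer coordinates bounded by $\Delta$, Edwards and Varadarajan~\cite{EV} gave coresets of size polylogarithmic in $\Delta$ for the maximum distance. Varadarajan and Xiao~\cite{VX} extended this to sums. Tukan \textit{et al.}~\cite{TWZBF} give size $(8j^3\log(d\Delta))^{O(jk)}\log n$ for fixed $\epsilon$. Even on a polynomial grid, the exponent of $\log n$ in these bounds grows with $k$, whereas it is $1$ in Theorem~\ref{thm:main}(a).

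For arbitrary real inputs, the reduction of Feldman and Langberg~\cite{FL}, like those of~\cite{FSS,PS}, retains $n$ projected points. For $z=2$ one can apply semialgebraic range searching~\cite{AMS} in the reduced dimension $m$, which gives query time about $n^{1-1/m}$. The known bounds for finding a point \emph{near} a query subspace with near-linear space are also polynomial in $n$~\cite{MNSS}. Our gain comes from the fact that estimating a cost only requires finding \emph{far} points.

We use several known ideas. The step of projecting points away from a longer, already covered vector comes from~\cite{EV}. There the points are grouped by the magnitude of their distances, which causes the dependence on $\Delta$. Our boxes are those of a multi-level range structure with large fan-out, as in Bentley and Maurer~\cite{BM}. The low-rank approximation is the adaptive sampling of~\cite{SV,DV}, and its use in bounding each point's contribution follows~\cite{FL,VX}. The extra coordinate in Section~\ref{sec:main} is from Sohler and Woodruff~\cite{SW}, and our first estimator is a form of priority sampling~\cite{DLT}. The main new ingredient is Theorem~\ref{thm:top}, which confines the far points of any query to a constant number of small stored sets and finds these sets in $O(\log n)$ time.

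\paragraph*{Organization of the paper:}
Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:low} gives the search structure in low dimension. Section~\ref{sec:main} proves Theorems~\ref{thm:main} and~\ref{thm:fixed}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Open problems are in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

\begin{center}
\begin{tabular}{|c|l|}
\hline
\multicolumn{2}{|c|}{\bf Notations}\\
\hline
$\nnz(A)$ & number of nonzero entries of $A$\\ \hline
$\C=L_1\cup\dots\cup L_k$ & union of affine subspaces of dimension at most $j$\\ \hline
$j^*$ & $k(j+1)$; the linear span of $\C$ has dimension at most $j^*$\\ \hline
$\dist^z(A,\C)$ & sum of $\dist(a,\C)^z$ over the rows $a$ of $A$\\ \hline
$P$ & $n$ indexed vectors in $\R^r$, repetitions allowed\\ \hline
$f_{(s)}$ & the $s$-th largest value of a function $f$ on $P$\\ \hline
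\end{tabular}
\end{center}

We work in the real RAM with arithmetic, roots, comparisons and uniform random numbers. A subspace is given by a point and at most $j$ direction vectors. Constants in $O(\cdot)$ may depend on the parameters declared fixed. Point sets of constant size are handled by scanning them.

\begin{definition}[$k$-query]
A $k$-query on $\R^r$ is a function $f=\min_{i\le k}N_i$, where $N_i(p)=(p^TM_ip)^{1/2}$ and each $M_i$ is positive semidefinite. It is given by the matrices $M_i$.
\end{definition}
Each $N_i$ satisfies the triangle inequality, and $f(\alpha p)=|\alpha|f(p)$.

\begin{definition}[$\beta$-approximation]
A nonempty subset $R$ of a finite set $Z\subset\R^r$ is a $\beta$-approximation of $Z$ if, for every $k$-query $f$ and every interval $J$, the fractions of $R$ and of $Z$ on which $f\in J$ differ by at most $\beta$.
\end{definition}

The condition $f(p)\in J$ is a Boolean combination of $2k$ linear inequalities in the products of pairs of coordinates of $p$. The deterministic construction of approximations for range spaces therefore gives the following.

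\begin{theorem}[\cite{Mat,CM}]\label{thm:approx}
For fixed $k,r$ and $\beta>0$, a $\beta$-approximation of $Z$ of size $O(1)$ can be computed deterministically in time $O(|Z|)$.
\end{theorem}

\begin{fact}[Chernoff and Doob]\label{fact:chernoff}
Let $Y$ be a sum of independent variables with values in $[0,b]$, let $\E Y\le M$, and let $0<\epsilon\le1$. Then
\[
\Pr[\,|Y-\E Y|\ge\epsilon M\,]\le2\exp(-\epsilon^2M/3b).
\]
If $Y$ is the final value of a right-continuous martingale, the same bound holds for the largest deviation of the martingale from $\E Y$.
\end{fact}
The last statement follows by using Doob's maximal inequality in place of Markov's inequality in the usual exponential-moment proof.

The next lemma is adapted from~\cite{SV,DV}. We prove it in the appendix.

\begin{lemma}[Low-rank approximation]\label{lem:lowrank}
In time $O((\nnz(A)+n+d)\log(1/\eta))$ one can find a linear subspace $V$ of dimension at most $j^*$ such that, with probability at least $1-\eta/2$,
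\[
\dist^z(A,V)\le 2^{zj^*+1}\dist^z(A,\C)\qquad\text{for every }\C.
\]
\end{lemma}

\section{Finding the far points in low dimension}\label{sec:low}

\begin{theorem}\label{thm:top}
For fixed $k$ and $r$ there is a constant $c$ with the following property. Let $P$ consist of $n$ vectors in $\R^r$, and let $1\le h\le\log_2n$ be an integer. In deterministic time and space $O(n^{1+c/h}\log^cn)$ one can build a structure that stores certain subsets of $P$ as arrays. Given a $k$-query $f$ and an integer $s\ge1$, it finds in time $O(2^{ch}\log n)$ a number $\tau\ge0$ and at most $2^{ch}$ disjoint stored sets, each with fewer than $4s$ points. If $W$ is their union, then
\begin{enumerate}
\item[(i)] $f(p)\le2^r\tau$ for every $p\in P\setminus W$;
\item[(ii)] either $\tau=0$, or $s\le n$ and $\tau\le f_{(s)}$.
\end{enumerate}
\end{theorem}

The idea is as follows. If $N_i(v)$ is small, then in any vector shorter than $v$ the component along $v$ hardly affects $N_i$. Removing that component lowers the dimension seen by $N_i$, and after $r$ removals nothing is left. Only the query knows which pairs $(v,i)$ are usable, so we prepare a short list of pairs and show that the list always suffices.

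\paragraph{Boxes:}
Let $B=\lceil n^{1/h}\rceil$. A \emph{block} of level $\ell$ is an interval of integers $[aB^\ell,(a+1)B^\ell)\subseteq[0,B^h)$ with $a$ an integer. A \emph{run} of level $\ell\in\{0,\dots,h-1\}$ is a union of consecutive blocks of level $\ell$ inside one block of level $\ell+1$, called its \emph{parent}. The level is part of the description of a run.

A \emph{box} is a product of $k$ runs. In the \emph{full box}, every side is $[0,B^h)$ with level $h-1$. Two boxes are \emph{related} if their corresponding sides have the same level and the same parent. An integer lies in at most $hB^2$ runs, and a box is related to at most $B^{2k}$ boxes with nonempty sides.

\paragraph{Frames:}
A \emph{frame} $\F$ consists of a nonempty set $G\subseteq P$ and, for each $i\le k$, a counter $t_i$ and residual vectors $y_i(p)$ for $p\in G$. The root frame has $G=P$, $t_i=0$ and $y_i(p)=p$. A frame is \emph{terminal} if some $t_i$ equals $r$.

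In a nonterminal frame, let $\rho_i:G\to\{0,\dots,|G|-1\}$ number the points in nondecreasing order of $\|y_i(p)\|$. For a box $Q$ put
\[
G(Q)=\{p\in G:(\rho_1(p),\dots,\rho_k(p))\in Q\}.
\]
Call $Q$ \emph{occupied} if $m=|G(Q)|$ is positive. In that case, form $Z(Q)$ by removing from $G(Q)$ every point that, for some $i$, is among its $\lfloor m/2k\rfloor$ points of lowest $\rho_i$. Then $|Z(Q)|\ge m/2$. We store $G(Q)$ and a $\frac12$-approximation $R(Q)$ of $Z(Q)$, whose size is at most a constant $\nu$.

The frame has a child $\F[Q,i,v]$ whenever $Q$ is occupied, $v\in R(Q')$ for an occupied box $Q'$ related to $Q$, and $\rho_i(p)\le\rho_i(v)$ for all $p\in G(Q)$. The child has point set $G(Q)$. Its $i$-th counter is $t_i+1$, and its $i$-th residuals are
\begin{equation}\label{eq:elim}
y_i(p)-\alpha(p)\,y_i(v),\qquad \alpha(p)=\frac{\langle y_i(p),y_i(v)\rangle}{\|y_i(v)\|^2},
\end{equation}
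with $\alpha(p)=0$ if $y_i(v)=0$. The other counters and residuals are inherited. Since $\|y_i(p)\|\le\|y_i(v)\|$, we have $|\alpha(p)|\le1$.

\begin{lemma}\label{lem:elim}
Let $\F$ be a terminal frame with $t_i=r$. There are vectors $w_1,\dots,w_r$ and coefficients $\alpha_l(p)\in[-1,1]$, all known from the construction, such that
\[
p=\sum_{l=1}^r\alpha_l(p)\,w_l\qquad\text{for every point $p$ of $\F$.}
\]
Suppose also that $N_i(v)\le\tau$ in every step $[Q,i,v]$ with this index $i$ on the path from the root to $\F$. Then $N_i(w_l)\le2^{l-1}\tau$ for all $l$, and hence $N_i(p)\le2^r\tau$.
\end{lemma}

\begin{proof}
In every frame the vectors $y_i(p)$ span a space of dimension at most $r-t_i$. Indeed, if $y_i(v)\ne0$, then~\eqref{eq:elim} projects them onto the orthogonal complement of $y_i(v)$ within their span. If $y_i(v)=0$, all the $i$-th residuals of the child are zero. So the $i$-th residuals vanish in $\F$.

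Let $w_l$ be the vector $y_i(v)$ of the $l$-th step with index $i$, and let $\alpha_l$ be the coefficient of that step. Summing~\eqref{eq:elim} gives the representation of $p$. The point $v$ of the $l$-th step belongs to all earlier frames on the path, so in the same way $w_l=v-\sum_{l'<l}\alpha_{l'}(v)w_{l'}$. By induction, $N_i(w_l)\le\tau+(2^{l-1}-1)\tau$.\qed
\end{proof}

\paragraph{The search:}
A query calls Algorithm~\ref{alg:search} on the root frame and the full box. Its loop shrinks $Q=I_1\times\dots\times I_k$ to $Q'=I_1^+\times\dots\times I_k^+$, where a side may become empty. The rest of $Q$ is divided as follows.

If the index $i$ was chosen in the loop, let $v_i$ be the \emph{last} pivot chosen with it. Let $I_i^0$ be the block of $I_i$ that contains $\rho_i(v_i)$, and let $I_i^-$ be the union of the lower blocks of $I_i$. There is one exception: if $I_i$ has level $0$, we put the singleton $\{\rho_i(v_i)\}$ into $I_i^-$ and take $I_i^0=\emptyset$. For $*\in\{-,0\}$ define
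\[
Q_i^*=I_1^+\times\dots\times I_{i-1}^+\times I_i^*\times I_{i+1}\times\dots\times I_k .
\]
All sides keep their levels, except that the block $I_i^0$ is regarded as a run of the next lower level.

\begin{algorithm}
\KwIn{A nonterminal frame $\F$ and an occupied box $Q$. The query $(f,s)$ is global.}
$Q'\leftarrow Q$\;
\While{$|G(Q')|\ge4s$}{
 Choose a \emph{pivot} $v\in R(Q')$ that minimizes $f$, and an index $i$ with $N_i(v)=f(v)$\;
 Delete from the $i$-th side of $Q'$ the block containing $\rho_i(v)$ and all lower blocks\;
}
Output a pointer to $G(Q')$ if this set is nonempty\;
\ForEach{index $i$ chosen in the loop}{
 If $Q_i^-$ is occupied, go to the child $\F[Q_i^-,i,v_i]$. If the child is terminal, discard its points; otherwise call \textsc{Search} on it with the full box\;
 If $Q_i^0$ is occupied, call \textsc{Search}$(\F,Q_i^0)$\;
}
\caption{\textsc{Search}$(\F,Q)$.}\label{alg:search}
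\end{algorithm}

\noindent\textbf{Proof of Theorem~\ref{thm:top}:}
Let $\tau$ be the largest value of $f$ at any pivot of the whole search, or $0$ if there is no pivot.

\smallskip\noindent\emph{Property (i).}
The child $\F[Q_i^-,i,v_i]$ exists, because every box visited by the loop is related to $Q_i^-$, and no element of $I_i^-$ exceeds $\rho_i(v_i)$. A tuple in $Q\setminus Q'$ has a first coordinate $i$ that lies outside $I_i^+$. Hence $Q'$ and the boxes $Q_i^-,Q_i^0$ partition $Q$. By induction, the output sets and the discarded terminal frames partition $P$. Every step to a child uses a pivot with $N_i(v_i)=f(v_i)\le\tau$. Lemma~\ref{lem:elim} now gives $f(p)\le2^r\tau$ for every discarded point.

\smallskip\noindent\emph{Property (ii).}
When a pivot $v$ is chosen, no point of $R(Q')$ has $f<f(v)$. Thus at least half of $Z(Q')$ has $f\ge f(v)$. These are at least $|G(Q')|/4\ge s$ points, so $f(v)\le f_{(s)}$.

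\smallskip\noindent\emph{Query time.}
A recursive call within one frame lowers the sum of the levels of the sides by one. A path of the recursion therefore makes at most $kh$ calls per frame. Passing to a child raises $\sum_it_i$ by one, so a path meets at most $kr$ nonterminal frames. Each call makes at most $2k$ further calls. Altogether there are at most $(2k)^{k^2rh}$ calls, and each outputs at most one set.

Consider an iteration of the loop with $m=|G(Q')|$. Since $v\in Z(Q')$, it deletes $v$ and at least $\lfloor m/2k\rfloor$ other points. So the loop has at most $2k\ln n+1$ iterations. With each occupied box $Q'$ we store, for all $v\in R(Q')$ and all $i$, a pointer to the box that results from the deletion. An iteration then takes constant time. The boxes $Q_i^-,Q_i^0$ and the children are found in balanced search trees. Each call thus takes $O(\log n)$ time.

\smallskip\noindent\emph{Preprocessing.}
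A point of a frame lies in at most $(hB^2)^k$ of its boxes, and hence in at most $\Lambda=k\nu(hB^4)^k$ of its children. We list the boxes of each point, sort, and apply Theorem~\ref{thm:approx}. This processes a frame, including its pointers and the residuals of its children, in time $O(\Lambda|G|\log n)$. The tree of frames has depth at most $kr$, so the frames have total size $O(n\Lambda^{kr})$. The total time and space are $O(n\Lambda^{kr+1}\log n)$. Since $B\le2n^{1/h}$ and $h\le\log_2n$, the theorem follows.\qed

\section{Fast cost queries for projective clustering}\label{sec:main}

We use Theorem~\ref{thm:top} with a constant $h>c/\delta$. The preprocessing then takes $O(n^{1+\delta})$ time. A search takes $O(\log n)$ time and returns $O(1)$ sets, with $|W|=O(s)$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
Compute $V$ by Lemma~\ref{lem:lowrank} and assume that its conclusion holds. This event does not depend on the query. Let the columns of $X\in\R^{d\times j^*}$ be an orthonormal basis of $V$, padded with zero columns if necessary. Put $r=j^*+2$, and represent each row $a$ by
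\[
p=(X^Ta,\;1,\;\dist(a,V))\in\R^r .
\]
Let $P$ consist of these $n$ vectors.

Given $\C$, write $L_i=o_i+U_i$ with $U_i$ linear, and let $\Pi_i$ be the orthogonal projection onto $U_i^\perp$. Define
\[
N_i(y,t,e)^2=\|\Pi_i(Xy-t\,o_i)\|^2+e^2 .
\]
The matrices of the $k$-query $f=\min_iN_i$ are computed in $O(d)$ time. With $b=XX^Ta$ and $e=\|a-b\|$, we have $f(p)^2=\dist^2(b,\C)+e^2$. By the triangle inequality,
\[
\dist(a,\C)\le\sqrt2\,f(p)\qquad\text{and}\qquad f(p)\le\dist(a,\C)+2e .
\]
Put $g(p)=\dist^z(a,\C)$, which is computable in $O(d)$ time, and put $D=\sum_pg(p)=\dist^z(A,\C)$. With $\kappa=2^{z/2}$ and a constant $K$, Lemma~\ref{lem:lowrank} gives
\begin{equation}\label{eq:major}
g(p)\le\kappa f(p)^z,\qquad \Phi:=\sum_{p\in P}f(p)^z\le KD .
\end{equation}

\smallskip\noindent\emph{Part (a).}
During preprocessing, draw independent numbers $u_p$ uniformly from $(0,1)$. Build the structure of Theorem~\ref{thm:top} on the scaled vectors $\tilde p=u_p^{-1/z}p$. For $\mu\ge0$ define
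\[
S(\mu)=\{p:f(\tilde p)^z>\mu\},\qquad
\pi_p(\mu)=\min\{1,f(p)^z/\mu\},\qquad
Y(\mu)=\sum_{p\in S(\mu)}\frac{g(p)}{\pi_p(\mu)} .
\]
Points with $f(p)=0$ have $g(p)=0$ and are ignored. For the others we set $\pi_p(0)=1$. Since $f(\tilde p)^z=f(p)^z/u_p$, we have $\Pr[p\in S(\mu)]=\pi_p(\mu)$.

\begin{algorithm}
\KwIn{$\C$ and $\epsilon$.}
Compute $f$, and let $s=\lceil c'\epsilon^{-2}\log(1/\eta)\rceil$ for a large constant $c'$\;
Search the scaled vectors with $(f,s)$ to obtain $W$ and $\tau$, and let $\lambda=(2^r\tau)^z$\;
Return the rows with $p\in W\cap S(\lambda)$, with weights $1/\pi_p(\lambda)$\;
\caption{Cost query for projective clustering.}\label{alg:cost}
\end{algorithm}

By Theorem~\ref{thm:top}(i), $S(\lambda)\subseteq W$. So Algorithm~\ref{alg:cost} returns $O(s)$ rows of weighted cost $Y(\lambda)$, and this value is obtained in time $O(\log n+ds)$. If $\Phi=0$, then $Y(\lambda)=0=D$. Assume that $\Phi>0$.

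We first bound $\lambda$. Let $\mu_0=2\Phi/s$. Then $\E|S(\mu_0)|\le s/2$, so by Fact~\ref{fact:chernoff} we have $|S(\mu_0)|<s$ except with probability $2e^{-s/6}$. In that case Theorem~\ref{thm:top}(ii) gives $\tau^z\le\mu_0$, and so
\[
\lambda\le\mu^*:=2^{rz+1}\Phi/s .
\]

Since $\lambda$ depends on the numbers $u_p$, we control $Y$ on the whole interval $[0,\mu^*]$. The sets $S(\mu)$ decrease as $\mu$ grows. Given $p\in S(\mu)$, the probability that $p\in S(\mu')$ for $\mu'>\mu$ is $\pi_p(\mu')/\pi_p(\mu)$, independently of the other points. Hence $Y(\mu)$ is a right-continuous martingale with $Y(0)=D$.

The terms with $\pi_p(\mu^*)=1$ are constant on $[0,\mu^*]$. At $\mu^*$ the remaining terms are independent, have total mean at most $D$, and lie in $[0,\kappa\mu^*]$ by~\eqref{eq:major}. Fact~\ref{fact:chernoff} and~\eqref{eq:major} give
\[
\Pr\Big[\sup_{\mu\le\mu^*}|Y(\mu)-D|>\epsilon D\Big]
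\le2\exp\Big(-\frac{\epsilon^2D}{3\kappa\mu^*}\Big)
\le2\exp\Big(-\frac{\epsilon^2s}{3\kappa K2^{rz+1}}\Big).
\]
For large $c'$ the two failure probabilities sum to at most $\eta/2$. Adding the failure probability of Lemma~\ref{lem:lowrank} proves (a).

\smallskip\noindent\emph{Part (b).}
Build a second structure on the unscaled set $P$. Given $f$, search it with $s=2^t$ for $t=0,\dots,T$, where $T=\lfloor\log_2n\rfloor+1$. This takes $O(\log^2n)$ time and gives sets $W_t$ and numbers $\tau_t$. As $2^T>n$, we have $\tau_T=0$. Put
\[
\sigma_t=2^r\min_{t'\le t}\tau_{t'},\qquad
\sigma_{-1}=\max\big(\{\sigma_0\}\cup\{f(p):p\in W_0\}\big).
\]
Then $f_{(1)}\le\sigma_{-1}\le2^rf_{(1)}$. Hence the layers
\[
H_t=\{p:\sigma_t<f(p)\le\sigma_{t-1}\},\qquad 0\le t\le T,
\]
partition the points with $f>0$. If $H_t$ is nonempty, then $\sigma_t=2^r\tau_t$, and so $H_t\subseteq W_t$. Moreover, by Theorem~\ref{thm:top}(ii),
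\begin{equation}\label{eq:psi}
\Psi:=\sum_{t=0}^T|W_t|\,\sigma_{t-1}^z
=O\Big(f_{(1)}^z+\sum_{t=1}^T2^tf_{(2^{t-1})}^z\Big)=O(\Phi).
\end{equation}
The last step holds because the sequence $f_{(s)}$ is nonincreasing. Also $\Psi\ge\Phi$. Thus $\Psi=0$ exactly when $D=0$, and in that case we report cost zero.

Otherwise, a \emph{trial} picks a pair $(t,p)$ with $p\in W_t$ with probability $\sigma_{t-1}^z/\Psi$. This takes constant time using an alias table over the $O(\log n)$ returned arrays. The trial rejects if $p\notin H_t$. If $p\in H_t$, it accepts with probability $g(p)/(\kappa\sigma_{t-1}^z)$, which is at most $1$ by~\eqref{eq:major}.

A trial takes $O(d)$ time, and it accepts a given point $p$ with probability exactly $g(p)/(\kappa\Psi)$. The accepted point therefore has the required distribution. The total acceptance probability is $D/(\kappa\Psi)$, which is $\Omega(1)$ by~\eqref{eq:major} and~\eqref{eq:psi}. Finally, run $O(\epsilon^{-2}\log(1/\eta))$ trials and multiply the accepted fraction by $\kappa\Psi$. By Fact~\ref{fact:chernoff}, this gives the claimed estimate.\qed

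\begin{remark}\label{rem:trade}
The proof works for every $h$, with the query times multiplied by $2^{O(h)}$. Taking $h=\lceil\log\log n\rceil$ replaces $n^{1+\delta}$ by $n^{1+o(1)}$ and keeps the query time polylogarithmic in $n$. Taking $h$ to be a small multiple of $\log n$ replaces it by $n\log^{O(1)}n$, at the price of a factor $n^\delta$ in the query time.
\end{remark}

\noindent\textbf{Comparison with the constructions of~\cite{FSS,PS}:}
There the low-rank matrix takes the place of $A$, so its rank grows with $1/\epsilon$. Here it only decides which rows of $A$ to read. A constant-factor approximation of rank $j^*$ is then enough, and one preprocessing serves all values of $\epsilon$. For fixed $\epsilon$, the time to evaluate a candidate on arbitrary real data falls from $\Theta(d+n)$ to $\Theta(d+\log n)$. In exchange, our structure keeps $A$ and does not compress it.

\medskip
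\noindent\textbf{Proof of Theorem~\ref{thm:fixed}:}
Let $r=d+1$ and $p=(a,1)$, and put $N_i(y,t)=\|\Pi_i(y-t\,o_i)\|$. Then $f(p)=\dist(a,\C)$.

\smallskip\noindent\emph{Part (a).}
We treat arbitrary $k$-queries, by induction on $k$ and for all $\delta>0$. For $k=0$ the minimum is $+\infty$ and any point may be returned.

For $k\ge1$, build the structure of Theorem~\ref{thm:top} with size $O(n^{1+\delta/2})$. In each terminal frame, group the points by the cell containing $(\alpha_1(p),\dots,\alpha_r(p))$ in a grid of side $\epsilon2^{-r}$ on $[-1,1]^r$. There are $O(1)$ groups per frame. On each group build the structure for $k-1$, with $\delta/2$ in place of $\delta$. The total time is $O(n^{1+\delta})$.

Search with $s=1$, so that $\tau\le f_{(1)}$. The search reaches $O(1)$ terminal frames. In each of them, with $t_i=r$, query every group with $\min_{i'\ne i}N_{i'}$. Among the answers and the points of $W$, return one that maximizes $f$. This takes $O(\log n)$ time.

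Let $p$ maximize $f$. If $p\in W$ we are done. Otherwise let $p'$ be the answer from the group of $p$. By Lemma~\ref{lem:elim},
\[
N_i(p-p')\le\epsilon2^{-r}\sum_{l=1}^r2^{l-1}\tau\le\epsilon f(p),
\]
so $N_i(p')\ge(1-\epsilon)f(p)$. By induction, $\min_{i'\ne i}N_{i'}(p')\ge(1-\epsilon)f(p)$ as well.

\smallskip\noindent\emph{Part (b).}
Keep a $\beta$-approximation of every stored set, and compute $W_t$ and $\sigma_t$ as in the proof of Theorem~\ref{thm:main}(b). The cost $\Phi$ is the sum, over all $t$ and all stored sets $G'$ that form $W_t$, of
\[
\sum_{p\in G'\cap H_t}f(p)^z=\int_0^{\sigma_{t-1}^z}\big|\{p\in G'\cap H_t:f(p)^z>u\}\big|\,du .
\]
The set in the integrand is cut out of $G'$ by a condition $f(p)\in J$. So replacing $G'$ by its approximation, with equal weights summing to $|G'|$, changes this quantity by at most $\beta|G'|\sigma_{t-1}^z$. By~\eqref{eq:psi}, the total error is at most $\beta\Psi\le\epsilon\Phi$ for a small enough constant $\beta$. Only $O(\log n)$ points are evaluated after the searches.\qed

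\section{Lower bounds for projective clustering queries}\label{sec:lower}

The instance below uses exponentially spaced points, in the manner of Har-Peled's example~\cite{HP}.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
Let $n$ be even, and let $a_t=(4^t,4^{n+1-t},0)$ for $1\le t\le n$. For $\xi>0$, let $\C(\xi)$ be the union of the planes
\[
x_3=x_1/\xi\qquad\text{and}\qquad x_3=\xi x_2/4^{n+1}.
\]
For $\xi=4^l$ with $1\le l\le n$, both slopes are at most $1$. Hence
\[
\tfrac12\,16^{-|t-l|}\le\dist^2(a_t,\C(4^l))\le16^{-|t-l|}.
\]
For $S\subseteq\{1,\dots,n\}$, let the $t$-th row of $A_S$ be $a_t$ if $t\in S$, and zero otherwise. The cost of $\C(4^l)$ is at least $1/2$ if $l\in S$, and at most $2/15$ if not. So a correct estimate is at least $1/4$ exactly when $l\in S$.

The stored information therefore reveals any chosen bit of $S$ with probability $2/3$. By the one-way communication bound for the index function~\cite{KNR}, it has $\Omega(n)$ bits.

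For the query time, let $S$ be the set of even numbers. Fixing all random choices turns the query algorithm into an algebraic computation tree of some depth $T$. For some choice, the tree errs on at most $n/3$ of the queries $\C(4^l)$. It is then correct on both members of at least $n/6$ of the pairs $l\in\{2t-1,2t\}$.

Add $O(1)$ steps that compute $\C(\xi)$ from $\xi$ and accept when the estimate is at least $1/4$. The accepted subset of $\R$ has at least $n/6$ connected components. By Ben-Or's theorem~\cite{BenOr}, a tree of depth $T+O(1)$ with one real input accepts a set with $2^{O(T)}$ components. Hence $T=\Omega(\log n)$.\qed

\section{Conclusion and open problems}\label{sec:concl}
For fixed $k$ and $j$, projective clustering costs on arbitrary real data can be estimated in optimal logarithmic time after almost-linear preprocessing, although the data cannot be compressed. We do not know whether space $n\log^{O(1)}n$ and polylogarithmic query time can be achieved together; Remark~\ref{rem:trade} gives each separately. It also remains open whether the $\log^2n$ terms for adaptive and deterministic queries can be reduced to $\log n$, and what the best dependence on $k$ and $j$ is.

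\appendix
\section{Appendix}

\textbf{Proof of Lemma~\ref{lem:lowrank}:}
Start with $V_0=\{0\}$. For $t=0,\dots,j^*-1$, pick a row with probability proportional to the $z$-th power of its distance from $V_t$, and add it to the span to obtain $V_{t+1}$. If all these distances are zero, keep $V_{t+1}=V_t$. A round takes $O(\nnz(A)+n+d)$ time, since we only orthonormalize the new vector and update the squared distances by the Pythagorean theorem.

Let $D_t$ be the minimum of $\dist^z(A,V_t+H)$ over linear subspaces $H$ of dimension at most $j^*-t$. The span of $\C$ has dimension at most $j^*$, so $D_0\le\dist^z(A,\C)$ for every $\C$. We claim that
\[
\E[D_{t+1}\mid V_t]\le2^zD_t .
\]

Project the rows and an optimal $H$ onto $V_t^\perp$. The claim is trivial if all projected rows vanish. Otherwise let $v$ be the sampled projected row, let $\bar v$ be its projection onto $H$, and put $\theta=\dist(v,H)/\|v\|$. We find a subspace $H'$ of dimension at most $j^*-t-1$ such that every projected row $a$ satisfies
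\begin{equation}\label{eq:rotate}
\dist(a,\R v+H')\le\dist(a,H)+\theta\|a\| .
\end{equation}
If $\bar v=0$, then $\theta=1$ and $H'=\{0\}$ works. Otherwise take $H'=H\cap\bar v^\perp$. The projection of $a$ onto $H$ is $\gamma\bar v/\|\bar v\|$ plus a vector of $H'$, where $|\gamma|\le\|a\|$. The distance from $\bar v/\|\bar v\|$ to the line $\R v$ is the sine of the angle between $v$ and $\bar v$, which is $\theta$. This proves~\eqref{eq:rotate}.

By the sampling rule, $\E\theta^z=D_t/\sum_a\|a\|^z$. Raising~\eqref{eq:rotate} to the power $z$ and summing over the rows gives
\[
\E[D_{t+1}\mid V_t]\le2^{z-1}\Big(D_t+\E\theta^z\sum_a\|a\|^z\Big)=2^zD_t .
\]
Therefore $\E\,\dist^z(A,V_{j^*})\le2^{zj^*}D_0$. By Markov's inequality, one run succeeds with probability at least $1/2$. We keep the best of $\lceil\log_2(2/\eta)\rceil$ independent runs.\qed

\end{document}
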